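# Dynamic Watermarking with a Logarithmic Key: The Exact Threshold for Active Defense

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic watermarking protects a control loop from lying sensors by adding a secret excitation to the input. Its basic guarantee, due to Satchidanandan and Kumar, is that sensors which pass certain tests can add only distortion of zero average power. Their scheme draws a new secret Gaussian variable at every step, so it needs infinitely many secret bits and energy linear in time.

We determine how much secrecy this guarantee needs. We consider known linear time-invariant plants with Gaussian noise and a stable steady-state Kalman filter. The actuators are honest and share a key. The sensors see the outputs but not the excitation, and may use any causal strategy with unlimited computation. If the excitation up to time $T$ may use $k(T)$ secret bits, the guarantee is attainable if and only if $\liminf k(T)/\log_2T>1$ and the plant satisfies an output controllability condition. Our scheme spends total energy $O(\log T)$, and this order is optimal. The guarantee is asymptotic, and the scheme uses public tables obtained by random choice.

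## I. Introduction

Power grids, vehicles and process plants act on measurements that arrive over networks. Securing the network does not help when the sensor itself is compromised, because the data are then false before they are sent. The controller needs evidence that has passed through the plant.

Dynamic watermarking supplies such evidence. The actuators perturb the input in a way that only they know, and look for the response in the reports. Satchidanandan and Kumar [1] proved that, for several classes of linear plants, any sensor strategy that passes two tests has zero *additive distortion power*.

Their theorem uses a continuous secret random variable at every step. An actuator holds only finitely many secret bits, and the sensors can learn about these bits by watching the plant. Stretching a short key with a cryptographic generator would give up the guarantee against computationally unbounded sensors.

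We show that, for the Gaussian plants of Section III, $(1+\varepsilon)\log_2T$ secret bits up to time $T$ suffice whenever the plant can be secured at all, and that $(1+o(1))\log_2T$ bits never suffice. The threshold does not depend on the dimension or the dynamics. The watermark energy also falls from order $T$ to the optimal order $\log T$. The result covers partially observed plants with several inputs and outputs.

After a review of related work in Section II, Section III sets up the model and Section IV states the main theorem. Section V constructs the scheme, Section VI constructs the matching attack, and Section VII concludes.

## II. Prior Work

Physical watermarking was introduced against replay attacks by Mo and Sinopoli [2]. The guarantee against arbitrary attacks is due to [1], which is the closest work to ours. Its authors later treated partially observed multivariable plants under additional assumptions [3], and perfectly observed plants with general noise distributions [4]. Hespanhol, Porter, Vasudevan and Aswani treated general linear plants under a structured class of attacks [5] and gave finite-sample tests [6]. These schemes draw new secret randomness at every step. Naha, Teixeira, Ahlén and Dey [7] save energy by watermarking only when an attack is suspected, for a specified model of the false data. We know of no earlier determination of the key length needed for the guarantee of [1].

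Several of our ingredients come from elsewhere. Lai, El Gamal and Poor [8] used channel noise to hide an authentication key so that it can be reused. Pulses at secret positions are used in covert communication [9]. Our tables are deterministic extractors for a small class of sources, as in Trevisan and Vadhan [10]. We also use Wald's sequential testing [11], the counting lemma of Pliss [12], and a square-root martingale familiar from Bayesian consistency [13]. We prove the forms that we need.

## III. Problem Formulation

The plant has $m$ inputs, $p$ outputs and order $n$, and is written in innovations form:

$$x[t+1]=Ax[t]+Bu[t]+Lw[t],\qquad y[t]=Cx[t]+w[t].\tag{1}$$

Here $x[0]=0$, the $w[t]$ are i.i.d. $\mathcal N(0,I_p)$, and $H:=A-LC$ has all its eigenvalues inside the unit circle. A general nonsingular noise covariance reduces to this case by rescaling $y$. The matrix $A$ may be unstable.

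The perfectly observed plant of [1] is the case $C=I$, $L=A$. Model (1) also includes the ARX and ARMAX plants of [1], and partially observed Gaussian plants with a stable steady-state Kalman filter.

The actuators apply $u[t]=g_t(z^t)+e[t]$, where $z^t=(z[0],\dots,z[t])$ are the reports and $g$ is a public control policy. They share a key $K=(K_1,K_2,\dots)$ of fair bits, independent of $w$.

Let $k:\mathbb N\to\mathbb N$ be nondecreasing. A *scheme with key profile $k$* specifies each $e[t]$ as a function of $z^t$ and $K_1,\dots,K_{k(t)}$. It also specifies a test, that is, a measurable set of pairs $(K,z)$ that pass. Everything except $K$ is public.

An *attack* specifies each $z[t]$ as a function of $y^t$ and of private randomness $\omega$ independent of $(K,w)$. All functions are Borel. Honest sensors report $z=y$, and we write $P^\circ,E^\circ$ for that case.

To remove the known part of the dynamics, define

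$$s[t]:=y[t]-\sum_{h=1}^tCH^{h-1}\big(Ly[t-h]+Bg_{t-h}(z^{t-h})\big),$$

and define $r[t]$ by the same formula with $z$ in place of $y$. Since $x[t+1]=Hx[t]+Bu[t]+Ly[t]$,

$$s[t]=\mu[t]+w[t],\qquad \mu[t]:=\sum_{h=1}^tCH^{h-1}Be[t-h].\tag{2}$$

These changes of variable are causally invertible. Thus the actuators observe $r$, an attack chooses $r[t]$ as a function of $(s^t,\omega)$, and honesty means $r=s$.

The innovation computed from the reports is $r-\mu=w+v$, where $v:=r-s$. The distortion sequences of [1] are $v$ itself or fixed finite linear filters of it.

**Definition.** The *additive distortion power* is $\limsup_{T}\frac1T\sum_{t<T}\|v[t]\|^2$. A scheme is *secure* if honest sensors pass almost surely and, under every attack, the probability of passing with positive additive distortion power is zero.

## IV. Dynamic Watermarking with a Short Key

Naming a secret instant near time $T$ takes about $\log_2T$ bits. A weak pulse at that instant is hidden by the noise and reveals only a bounded amount of information, so nearly all of those bits can be used again. We will see that a small multiple of $\log T$ pulses is enough. In the other direction, if far fewer than $T$ keys are plausible, the sensors can reflect the noise while preserving the signal of every plausible key at once.

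The condition on the plant is

$$\operatorname{rank}\,[\,CB\ \ CHB\ \cdots\ CH^{n-1}B\,]=p.\tag{3}$$

For a perfectly observed plant this is the hypothesis $\operatorname{rank}B=n$ of [1, Theorem 6]. For a single output it says that the transfer function is nonzero. It can hold with $m<p$.

**Theorem 1.** *For the plant (1), a secure scheme with key profile $k$ exists if and only if (3) holds and*

$$\liminf_{T\to\infty}\frac{k(T)}{\log_2T}>1.\tag{4}$$

*In that case, for any $\eta>0$, the scheme can be chosen so that $\sum_{t<T}\|e[t]\|^2\le\eta\log_2T$ for all $T\ge1$, under every attack. Conversely, every secure scheme satisfies*

$$\liminf_{T\to\infty}\frac{1}{\log_2T}\,E^\circ\sum_{t<T}\|e[t]\|^2>0.\tag{5}$$

Theorem 1 follows from Theorems 2 and 3 below.

## V. Active Defense with a Logarithmic Key: MIMO Systems with Partial Observations

Assume (3) and (4). Fix $\varepsilon\in(0,1)$ such that the limit inferior in (4) exceeds $1+\varepsilon$, and let $\beta\le\varepsilon/72$ be a power of $1/2$. Let $a_0$ be a power of $1/2$, sufficiently small in terms of the plant, $\beta$ and $\eta$. Then take $i_0$ sufficiently large. The letter $\Gamma$ denotes constants that depend only on the plant.

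**Pulses.** With $q^{-1}$ the backward shift, write

$$\det(I-q^{-1}H)=\sum_{h=0}^n\chi_hq^{-h},\qquad q^{-1}C\operatorname{adj}(I-q^{-1}H)B=\sum_{h=1}^nF_hq^{-h}.$$

A *pulse* at time $t$ on actuator $c$, with amplitude $a$ and sign $\sigma$, is the excitation $e_c[t+h]=a\sigma\chi_h$ for $0\le h\le n$. By (2), its whole effect is to add $a\sigma F_{h,c}$ to $\mu[t+h]$ for $1\le h\le n$, where $F_{h,c}$ is column $c$ of $F_h$.

We have $F_h=\sum_{h'<h}\chi_{h'}CH^{h-1-h'}B$ and $\chi_0=1$. Hence (3) gives

$$\sum_{h=1}^nF_hF_h^\top\succ0.\tag{6}$$

**Schedule.** *Epoch* $j$ is the time interval $[2^j,2^{j+1})$. *Group* $i$ consists of the epochs with $2^i\le j<2^{i+1}$. There is no excitation before group $i_0$. Each epoch of a group $i\ge i_0$ is cut into $4^i\le j^2$ *frames* of equal length. For a frame $f$, the letters $j$ and $i$ always denote its epoch and group.

Group $i$ uses $4i$ new key bits to make two choices.

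- Its amplitude is $a=\max(a_02^{-Z},2^{-\lfloor i/5\rfloor})$, where $Z$ is the number of leading zeros among the first $i$ bits. Thus $1/j\le2^{-i}\le a^5$.
- Its $8^i$ frames are numbered consecutively, and the remaining bits choose a uniform residue modulo $4^ia^{-5}$. The frames in this class are *starting frames*. There are $a^52^i$ of them, at most one per epoch.

These choices, over all groups, form the *schedule*.

**Probes.** A *probe* for frame $f$ is a tuple $\alpha=(t,c,d,\sigma,\zeta)$ with

$$t,\,t+n\in f,\quad 1\le c\le m,\quad 1\le d\le n,\quad\sigma=\pm1,\quad\zeta\in\Big\{-1+\tfrac{2h-1}{j}:1\le h\le j\Big\}.$$

Let $\mathcal P_f$ be the set of probes and $\langle\cdot\rangle_f$ the uniform average over it. Put

$$X(\alpha)=\sum_{h=1}^dF_{h,c}^\top s[t+h],\qquad Y(\alpha)=\sum_{h=1}^dF_{h,c}^\top r[t+h],\qquad\nu_{c,d}=\sum_{h=1}^d\|F_{h,c}\|^2,$$

and let $\bar\nu$ be the average of $\nu_{c,d}$ over $(c,d)$. To apply $\alpha$, the actuators inject the pulse $(t,c,\sigma)$ with the group's amplitude and record the *answer*

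$$b(\alpha)=\mathbf 1\{a\sigma Y(\alpha)>\zeta\}.$$

The pulse and its effect on $\mu$ stay inside the frame.

The actuators keep a *register* $\kappa$ of key bits, disjoint from the schedule bits. It is extended by new bits to length $N_j=\lceil(1+\varepsilon)j\rceil$ in epoch $j$. If frame $f$ is probed, the probe is $\alpha_f=\Phi_f(\kappa)$, where $\Phi_f:\{0,1\}^{N_j}\to\mathcal P_f$ is a fixed public table. A table applied to a longer string reads only its prefix.

**Runs.** Put

$$\gamma=a^{9/4},\qquad\vartheta=\tfrac12+\tfrac12a^2\bar\nu-3\gamma>0.$$

At each starting frame the actuators begin a *run*. They probe consecutive frames until the fraction of ones among the run's answers is at least $\vartheta$, or the epoch ends. Once a group has used $\beta2^i$ probes, it is *exhausted* and applies no more. By the end of epoch $j$, at most $2\beta j$ probes have therefore been applied.

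1) **Actuator Test 1:** Check that $\|r[t]\|^2\le\sqrt t$ for all but finitely many $t$, and that $\langle Y^2\rangle_f\le\bar\nu+1/j$ for all but finitely many frames.

2) **Actuator Test 2:** Check that only finitely many groups are exhausted.

**Theorem 2.** *Under (3) and (4), there are tables for which this scheme is secure, has key profile $k$, and always satisfies $\sum_{t<T}\|e[t]\|^2\le\eta\log_2T$.*

*Proof.* Key bits are taken in order of first use. Through epoch $j$ the scheme uses $(1+\varepsilon)j+O(\log^2j)$ of them, which is at most $k(2^j)$ when $i_0$ is large. Its energy through epoch $j$ is at most $2\beta ja_0^2\sum_h\chi_h^2\le\eta j$. It remains to prove security.

**Step 1: Choice of the tables.** We require the following for every frame $f$. Let $\mathcal A_{f'}\subseteq\mathcal P_{f'}$ be arbitrary for $f'\le f$, and let

$$R=\{\kappa\in\{0,1\}^{N_j}:\Phi_{f'}(\kappa)\in\mathcal A_{f'}\text{ for all }f'<f\}.$$

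Then

$$\Big|2^{-N_j}\sum_{\kappa\in R}\Big(\mathbf 1\{\Phi_f(\kappa)\in\mathcal A_f\}-\frac{|\mathcal A_f|}{|\mathcal P_f|}\Big)\Big|\le2^{-\varepsilon j/3}.\tag{7}$$

Choose all table entries independently and uniformly. Given the earlier tables, Hoeffding's inequality bounds the probability that (7) fails for one choice of the sets by $2\exp(-2\cdot2^{(1+\varepsilon/3)j})$. There are at most $2^{4mnj2^j}$ choices, and at most $j^2$ frames in epoch $j$. The total failure probability thus tends to zero as $i_0\to\infty$. Fix tables that satisfy (7).

**Step 2: A reference law.** Fix any attack, possibly the honest one. The *transcript* consists of $\omega$, the schedule, the sequence $s$, and the recorded answers. It determines $r$, $v$ and the outcomes of both tests. Let $P$ be its law.

The likelihood ratio of $s$ on a frame with probe $\alpha$, relative to pure noise, is

$$\Lambda(\alpha)=\exp\Big(a\sigma\sum_{h=1}^nF_{h,c}^\top s[t+h]-\tfrac12a^2\nu_{c,n}\Big).$$

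Put $\theta_f=\langle\Lambda b\rangle_f/\langle\Lambda\rangle_f$. This is a function of $\omega$, $a$, and $s$ up to the end of $f$. It lies in $(0,1)$, because $b$ takes both values as $\sigma$ and $\zeta$ vary.

Define a second law $Q$ as follows. The variables $\omega$ and the schedule keep their laws, and $s$ is an independent i.i.d. $\mathcal N(0,I_p)$ sequence. Given these, each frame receives an independent Bernoulli($\theta_f$) bit. The runs follow the same rules as before, with these bits as answers.

We will use one variance bound repeatedly. Suppose that variables $\xi(\alpha)$ have mean zero and variance at most $\Gamma$, and are uncorrelated when their probe times differ by at least $n$. Since a frame has length at least $2^j/j^2$,

$$E\langle\xi\rangle_f^2\le\Gamma j^22^{-j}.\tag{8}$$

**Step 3: The next probe is nearly uniform.** Let $\mathcal F_f$ be generated by $\omega$, the schedule, and the transcript before frame $f$. We claim that

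$$E_P\operatorname{TV}\big(\operatorname{Law}(\alpha_f\mid\mathcal F_f),\ \text{uniform}\big)\le2\cdot2^{-\varepsilon j/18}.\tag{9}$$

Condition on $\omega$ and the schedule, and put $M=2\beta j$. The string $\mathbf b$ of answers before $f$ determines which frames were probed. The possible strings form a prefix-free family with lengths at most $M$, so there are at most $2^M$ of them.

Relative to uniform $\kappa$, pure noise $s$, and counting measure on $\mathbf b$, the joint density before $f$ is

$$W=\prod_{f'\text{ probed}}\Lambda(\Phi_{f'}(\kappa))\,\mathbf 1\{b(\Phi_{f'}(\kappa))=\mathbf b_{f'}\}.$$

For fixed $s$, the functions $\Lambda(\cdot)$ and $b(\cdot)$ do not depend on $\kappa$. The left side of (9) equals

$$\sum_{\mathbf b}E_s\max_{\mathcal A\subseteq\mathcal P_f}\Big|E_\kappa\Big[W\Big(\mathbf 1\{\Phi_f(\kappa)\in\mathcal A\}-\frac{|\mathcal A|}{|\mathcal P_f|}\Big)\Big]\Big|.\tag{10}$$

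Write each factor $\Lambda$ as $\int_0^\infty\mathbf 1\{\Lambda>\tau_{f'}\}\,d\tau_{f'}$. This expresses $W$ as an integral over $\tau$ of indicators of sets $R$ of the form in Step 1.

Put $D=2^{\varepsilon j/9}$. The region $\prod\max(1,\tau_{f'})\le D$ has volume at most $D^22^M$, since $\int_0^\infty\max(1,\tau)^{-2}d\tau=2$. By (7), it contributes at most $4^MD^22^{-\varepsilon j/3}=4^M/D$ to (10).

The integral over the complementary region is at most $W\,\mathbf 1\{\prod\max(1,\Lambda(\alpha_{f'}))>D\}$. Its contribution is therefore at most

$$P\Big(\prod_{f'\text{ probed}}\max(1,\Lambda(\alpha_{f'}))>D\Big).$$

Given the register and the past, a probed frame has $E_P\Lambda(\alpha_{f'})=e^{a^2\nu_{c,n}}\le2$. The product, divided by $3$ for each probe, is thus a supermartingale. Markov's inequality bounds the last probability by $3^M/D$.

The total is at most $2\cdot2^{4\beta j-\varepsilon j/9}$, which proves (9).

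**Step 4: $P$ is absolutely continuous with respect to $Q$.** Compare the conditional laws, given $\mathcal F_f$, of the transcript on frame $f$. They agree if $f$ is not probed.

If $f$ is probed, the law under $P$ depends on the register only through $\alpha_f$. Were $\alpha_f$ exactly uniform, $s$ would have density $\langle\Lambda\rangle_f$ relative to pure noise, and the answer given $s$ would be Bernoulli($\theta_f$). By (9), and by (8) with $\xi=\Lambda-1$, the $P$-expected distance between the two conditional laws is at most

$$2\cdot2^{-\varepsilon j/18}+\Gamma j2^{-j/2}.$$

This bound is summable over all frames.

Let $P^f$ follow $P$ before frame $f$ and the transition rules of $Q$ from then on. Replacing one transition at a time shows that $\operatorname{TV}(P,P^f)\to0$. On $\mathcal F_f$ we have $P\ll Q$, because $P$ has density $E_\kappa W$ and $Q$ gives every possible answer string positive conditional probability. Hence $P^f\ll Q$ for every $f$, and so $P\ll Q$.

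It now suffices to prove both parts of security under $Q$.

**Step 5: The bias of the answers.** We claim that, $Q$-almost surely, the following hold for all but finitely many frames. First,

$$|\langle X^2\rangle_f-\bar\nu|\le1/j.\tag{11}$$

Second, if $\langle Y^2\rangle_f\le\bar\nu+1$, then for every amplitude that the group could have chosen,

$$\Big|\theta_f-\tfrac12-\tfrac12a^2\langle XY\rangle_f\Big|\le\gamma,\qquad\theta_f\le\tfrac34.\tag{12}$$

Let $\Lambda'=\exp(a\sigma X-a^2\nu_{c,d}/2)$, which is $E_Q[\Lambda\mid\omega,s^{t+d}]$ for fixed $a$. Apply (8) to

$$X^2-\nu_{c,d},\qquad e^{|X|}-Ee^{|X|},\qquad\Lambda-1,\qquad(\Lambda-\Lambda')(b-\tfrac12).$$

For the last variable we use causality of the attack. The answer $b$ is determined by $(\omega,s^{t+d})$, so the variable has conditional mean zero given these. It is itself determined by $(\omega,s^{t+n})$. This gives the required orthogonality.

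An epoch has at most $j^3$ pairs of a frame and an amplitude. By Chebyshev's inequality and Borel–Cantelli, all four averages are eventually at most $1/j$ in absolute value. This proves (11), and gives $\langle e^{|X|}\rangle_f\le\Gamma$ and

$$\big|\theta_f-\tfrac12-\langle\Lambda'(b-\tfrac12)\rangle_f\big|\le2/j.$$

Let $\operatorname{clip}$ denote projection onto $[-1,1]$. The average of $b-\frac12$ over $\zeta$ is within $1/j$ of $\frac12\sigma\operatorname{clip}(aY)$. Averaging also over $\sigma$ yields

$$\Big|\theta_f-\tfrac12-\tfrac12\big\langle e^{-a^2\nu_{c,d}/2}\sinh(aX)\operatorname{clip}(aY)\big\rangle_f\Big|\le\Gamma/j.$$

Now use

$$|e^{-a^2\nu_{c,d}/2}\sinh(aX)-aX|\le\Gamma a^3e^{|X|},\qquad|\operatorname{clip}(aY)-aY|\le|aY|^{3/2},$$

together with $\langle|X||Y|^{3/2}\rangle_f\le\langle X^4\rangle_f^{1/4}\langle Y^2\rangle_f^{3/4}\le\Gamma$. Since $1/j\le a^5$, the error in (12) is at most $\Gamma a^{5/2}$. Also $|\langle XY\rangle_f|\le\bar\nu+1$. Both parts of (12) follow for small $a_0$.

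From here on, condition on $(\omega,s)$ in the almost sure event where these statements hold and $\|s[t]\|^2\le\sqrt t$ eventually.

**Step 6: Honest sensors pass.** Here $r=s$ and $Y=X$, so Test 1 is passed. By (11) and (12), eventually $\theta_f\ge\vartheta+\gamma$.

Condition also on the schedule, and let the runs proceed without the limit $\beta2^i$. Their lengths are independent. By Hoeffding's inequality, a run is longer than $\ell$ with probability at most $e^{-2\gamma^2\ell}$. Its length therefore has mean at most $\gamma^{-2}$ and second moment at most $2\gamma^{-4}$.

The total length of the $a^52^i$ runs in group $i$ has mean at most $a^{1/2}2^i\le\beta2^{i-1}$ and variance at most $2a^{-4}2^i\le2\cdot2^{9i/5}$. The group is thus exhausted with probability at most $8\beta^{-2}2^{-i/5}$. By Borel–Cantelli, Test 2 is passed almost surely.

**Step 7: Positive distortion power is detected.** Suppose that Test 1 is passed and the distortion power is positive. Both properties are determined by $(\omega,s)$. Put $\Delta_f=\langle(Y-X)^2\rangle_f$. Eventually $\Delta_f\le\bar\Delta:=4(\bar\nu+1)$ and $\langle XY\rangle_f\le\bar\nu+1/j-\Delta_f/2$. Hence (12) gives

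$$\theta_f\le\vartheta+5\gamma-\tfrac14a^2\Delta_f.\tag{13}$$

For fixed $(t,c)$, the values of $Y-X$ at depths $d$ and $d-1$ differ by $F_{d,c}^\top v[t+d]$, where the value at depth zero is zero. Square this difference and sum over $t,c,d$. By (6), the sum controls $\|v\|^2$ at all but at most $2n$ boundary times of the frame. At those times $\|v[t]\|^2\le4\sqrt t$. Therefore

$$\sum_{t\in f}\|v[t]\|^2\le\Gamma\big(|f|\Delta_f+2^{j/2}\big).$$

Since the distortion power is positive, there is $\delta>0$ such that, in infinitely many epochs, the average of $\Delta_f$ is at least $2\delta$.

In such an epoch, call a frame *good* if every stretch of consecutive frames that begins there and stays in the epoch has average $\Delta$ at least $\delta$. Scanning from the left partitions the epoch into single good frames and stretches of average below $\delta$. Hence there are at least $\delta4^i/\bar\Delta$ good frames. For large $i$, at least half of them lie before the last $2^i$ frames of the epoch.

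Fix a power $a\le a_0$ of $1/2$ with $40a^{1/4}\le\delta$. Each sufficiently late group chooses this amplitude with probability $a/(2a_0)$. Given that choice, one of the good frames just counted is a starting frame with probability at least $a^5\delta/(2\bar\Delta)$.

Starting from such a frame, (13) shows that the first $\ell$ values of $\theta$ have average at most $\vartheta-a^2\delta/8$, for every $\ell\le\beta2^i$. Choose $\ell_0$ with

$$\sum_{\ell>\ell_0}\exp\big(-2\ell(a^2\delta/8)^2\big)\le\tfrac12.$$

The first $\ell_0$ bits are all zero with probability at least $4^{-\ell_0}$. Independently, with probability at least $1/2$, the bits in positions $\ell_0+1,\dots,\ell$ sum to less than $\vartheta\ell$ for all $\ell_0<\ell\le\beta2^i$. This follows from Hoeffding's inequality applied to the full sums, which are at least as large. When both events occur, the run does not stop before the group is exhausted.

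Infinitely many groups are therefore exhausted with conditional probability bounded away from zero. Under $Q$, the groups are independent given $(\omega,s)$. By the second Borel–Cantelli lemma, Test 2 fails almost surely. ∎

**Remark.** The definitions give $z[t]-y[t]=v[t]+\sum_{h=1}^tCA^{h-1}Lv[t-h]$. For stable $A$, undetected reports therefore differ from the true outputs by a signal of zero power, as in [1, Theorem 2]. Our excitation also has zero power, so the term $b^2\sigma_e^2$ in the regulation cost of that theorem disappears.

## VI. Limits of Active Defense: An Attack on Shorter Keys

The next theorem allows arbitrary tests, unbounded amplitudes, and any dependence of the excitation on past reports.

**Theorem 3.** *Consider a scheme for the plant (1) for which at least one of (3), (4), (5) fails. For every $\eta>0$ there is an attack under which the law of $(K,z)$ is within total variation $\eta$ of its honest law, while the additive distortion power is at least $1/8$ with probability at least $1-\eta$. In particular, the scheme is not secure.*

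*Proof.* If (3) fails, the Cayley–Hamilton theorem gives a unit vector $\xi$ with $\xi^\top CH^hB=0$ for all $h$. Report

$$r=s-2\xi\xi^\top s=\mu+(I-2\xi\xi^\top)w.$$

Then $(K,r)$ has exactly the honest law, and the distortion power is $4$. We turn to the other two cases.

**Step 1: Changing conditional means.** Let $P_1,P_2$ be laws of a process over a finite horizon, with the same initial law. Suppose that $s[t]$ is conditionally $\mathcal N(m_t,I)$ under $P_1$ and $\mathcal N(m_t',I)$ under $P_2$, where $m_t,m_t'$ are functions of the past. For every $\delta>0$,

$$\operatorname{TV}(P_1,P_2)\le P_1\Big(\sum_t\|m_t-m_t'\|^2>\delta\Big)+\sqrt\delta.\tag{14}$$

To see this, let $P_3$ use $m_t'$ while the sum through time $t$ is at most $\delta$, and $m_t$ afterwards. Then $\operatorname{KL}(P_1\|P_3)\le\delta/2$, so $\operatorname{TV}(P_1,P_3)\le\sqrt\delta/2$. The laws $P_3$ and $P_2$ coincide off the event in (14). Their distance is at most its $P_3$-probability, which exceeds its $P_1$-probability by at most $\sqrt\delta/2$.

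**Step 2: An attack on one epoch.** Fix an epoch $j$ and $N\ge k(2^{j+1})$. In this section $\kappa$ denotes the first $N$ key bits. We write $\mu[t]=\mu_t(\kappa)$, suppressing its dependence on $r^{t-1}$. Only the first coordinate, indicated by a subscript $1$, will be attacked.

Suppose that we have $\lambda>0$ and functions $\bar m_t\in\mathbb R$ and $c_t\in\mathbb R^{2^N}$ of $r^{t-1}$. The coordinates of $c_t$ are indexed by keys. Assume that, along a sequence of epochs $j\to\infty$, we have $\lambda\to0$ and, in $P^\circ$-probability,

$$\sum_{t\in\text{epoch }j}\big(\mu_{t,1}(\kappa)-\bar m_t-c_t(\kappa)\big)^2\to0,\tag{15}$$

$$2^{-j}\,\#\{t\in\text{epoch }j:\|c_t\|>\lambda\}\to0.\tag{16}$$

The sensors keep a private vector $\Xi_t\in\mathbb R^{2^N}$, drawn from $\mathcal N(0,I)$ at the start of the epoch. At time $t$ they reflect the vector

$$(\Xi_t,\ s_1[t]-\bar m_t)$$

in the hyperplane orthogonal to $(-c_t/\lambda,\,1)$. They call the result $(\Xi_{t+1},\ r_1[t]-\bar m_t)$. In the other coordinates, and outside the epoch, they report $r=s$.

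First consider an idealized system with two changes. The private vector starts from $\mathcal N(\lambda\mathbf 1_\kappa,I)$, where $\mathbf 1_\kappa$ is the coordinate vector of the true key. The conditional mean of $s_1[t]$ is $\bar m_t+c_t(\kappa)$.

Suppose that $\Xi_t\sim\mathcal N(\lambda\mathbf 1_\kappa,I)$ given $(K,r^{t-1})$. The vector being reflected is then Gaussian with identity covariance. Its mean $(\lambda\mathbf 1_\kappa,c_t(\kappa))$ lies in the reflecting hyperplane, whatever $\kappa$ is, so its law is unchanged. Hence $r[t]$ has the conditional law of $s[t]$, and $\Xi_{t+1}\sim\mathcal N(\lambda\mathbf 1_\kappa,I)$ given $(K,r^t)$.

By induction, $(K,r)$ has the law of honest reporting with the modified means. By (14) and (15), this law is within $o(1)$ of the honest law. In particular, (15) also holds in the idealized attack. A second application of (14) restores the true means at cost $o(1)$. Restoring the initial law of $\Xi$ costs at most $\lambda/2$. Thus, under the actual attack, the law of $(K,r)$ is within $o(1)$ of the honest law.

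The distortion is

$$v_1[t]=-\frac{2\,(s_1[t]-\bar m_t-c_t^\top\Xi_t/\lambda)}{1+\|c_t\|^2/\lambda^2}.$$

Given the key and the entire past, it is Gaussian with standard deviation at least $1$ whenever $\|c_t\|\le\lambda$. At such times, $|v_1[t]|\ge1$ with conditional probability greater than $0.3$. Statement (16) transfers to the attacked law. Chebyshev's inequality for bounded martingale differences now gives

$$\sum_{t\in\text{epoch }j}\|v[t]\|^2\ge2^j/4\tag{17}$$

with probability tending to one.

**Step 3: Infinitely many epochs.** Choose a subsequence of epochs for which the total variation errors and the failure probabilities of (17) together sum to at most $\eta$. Attack each of them with a new private vector, and attach a flag recording whether (17) holds.

Given $K$ and the earlier reports, the law of an epoch's reports and flag does not depend on whether those earlier reports were truthful. We can therefore replace the attacks one at a time, starting with the earliest, by honest reporting with the flag set to true. Each replacement costs at most the corresponding error from Step 2.

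The joint law of $K$, $r$ and the flags is thus within $\eta$ of the honest law with all flags true. When all flags are true, the distortion power is at least $1/8$. It remains to arrange (15) and (16).

**Step 4: The case where (5) fails.** Since $H$ is stable, (2) gives $\sum_{t<T}\|\mu[t]\|^2\le\Gamma\sum_{t<T}\|e[t]\|^2$. Along a sequence $J\to\infty$, therefore, $E^\circ\sum_{t<2^J}\|\mu[t]\|^2=o(J)$. Some epoch $j\in[J/2,J)$ contributes $o(1)$. Take $\bar m_t=0$, $c_t=0$ and $\lambda=1/J$.

**Step 5: The case where (4) fails.** Along a sequence $J\to\infty$ we have $N:=\max(k(2^J),J)=J+o(J)$. All probabilities in this step are honest ones.

For $\kappa'\in\{0,1\}^N$, let $\pi_t(\kappa')>0$ be its posterior probability given $r^{t-1}$, defined everywhere by Bayes' formula. Let $\varphi_{t,\kappa'}$ be the density of $\mathcal N(\mu_t(\kappa'),I)$, and put

$$\psi_t=\sum_{\kappa'}\pi_t(\kappa')\varphi_{t,\kappa'},\qquad\rho_t(\kappa')=1-\int\sqrt{\varphi_{t,\kappa'}\psi_t},\qquad S_t=\sum_{\tau<t}\rho_\tau(\kappa).$$

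Thus $\rho_t(\kappa')\in[0,1]$ is a squared Hellinger distance.

Let $\kappa_t^*$ be the first minimizer of $\rho_t$, and set $\bar m_t=\mu_{t,1}(\kappa_t^*)$. The triangle inequality for Hellinger distance gives

$$1-\exp\big(-\|\mu_t(\kappa')-\mu_t(\kappa_t^*)\|^2/8\big)\le4\rho_t(\kappa').$$

Consequently

$$\min\big(1,(\mu_{t,1}(\kappa')-\bar m_t)^2\big)\le36\,\rho_t(\kappa').\tag{18}$$

By Bayes' formula,

$$E^\circ\big[\pi_{t+1}(\kappa)^{-1/2}\mid\kappa,r^{t-1}\big]=(1-\rho_t(\kappa))\,\pi_t(\kappa)^{-1/2}.$$

Hence $V_t=e^{S_t}\pi_t(\kappa)^{-1/2}$ is a nonnegative supermartingale with $V_0=2^{N/2}$. Jensen's and Ville's inequalities give

$$E^\circ S_{2^J}\le N,\qquad P^\circ\Big(\max_{t\le2^J}V_t>J2^{N/2}\Big)\le1/J.\tag{19}$$

We next choose the epoch. Put $\ell_1=N-J+\lceil3\ln J\rceil=o(J)$. For integers $\ell_1\le\ell\le J/2$, let

$$Z_\ell=\sum_{t\in\text{epoch }J-\ell}\rho_t(\kappa)\,\mathbf 1\{S_t\le2\ell\}.$$

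On every path, $\sum_\ell Z_\ell/\ell\le3$. Indeed, unless all terms vanish, let $t^*$ be the last contributing time, and let it lie in epoch $J-\ell^*$. Every contributing $\ell$ is at least $\ell^*$, and $\sum_\ell Z_\ell\le S_{t^*}+1\le3\ell^*$.

Since $\sum_{\ell_1\le\ell\le J/2}1/\ell\to\infty$, there is a deterministic $\ell$ with $E^\circ Z_\ell=o(1)$. Take $j=J-\ell$, $\lambda=J^{-1/2}$, and

$$c_t(\kappa')=(\mu_{t,1}(\kappa')-\bar m_t)\,\mathbf 1\{\pi_t(\kappa')\ge J^32^{-j}\}.$$

To verify (15), note that only times with $\pi_t(\kappa)<J^32^{-j}$ contribute. Outside the exceptional event in (19), every such time satisfies

$$S_t\le\tfrac12(N-j)\ln2+\tfrac52\ln J\le\ell+\ell_1\le2\ell.$$

By (18), the sum in (15) with each term truncated at $1$ is then at most $36Z_\ell$. When $36Z_\ell<1$, the truncation has no effect. This proves (15).

Finally, if $\|c_t\|>\lambda$, then (18) gives

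$$\frac1J\le\sum_{\kappa'}\min(1,c_t(\kappa')^2)\le\frac{36\cdot2^j}{J^3}\sum_{\kappa'}\pi_t(\kappa')\rho_t(\kappa').$$

The last sum has expectation $E^\circ\rho_t(\kappa)$. By (19), the expected number of such times is at most $36N2^j/J^2=o(2^j)$. This proves (16). ∎

**Remark.** The strict inequality in (4) matters. Theorem 3 excludes every key profile $\log_2T+o(\log T)$, and even every profile that falls to this size only along a subsequence.

## VII. Conclusion

For the linear Gaussian plants (1) that satisfy the necessary condition (3), the zero-distortion guarantee is attainable exactly when $\liminf k(T)/\log_2T>1$. It then needs only logarithmic watermark energy, and no computational assumption on the sensors.

Our guarantee is asymptotic and gives no useful bound on detection delay. Random tables work with high probability, but a table used near time $T$ has about $T^{1+\varepsilon}$ entries. Compact explicit tables, finite-time tradeoffs, and the threshold for non-Gaussian noise are not addressed here.

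## Addendum

**Notation and standard inequalities.** The norm $\|\cdot\|$ is Euclidean, $\operatorname{TV}(P,Q)=\sup_E|P(E)-Q(E)|$, and $\operatorname{KL}$ is relative entropy in nats.

- *Hoeffding:* a sum of $\ell$ independent variables, each in an interval of length one, exceeds its mean by $x>0$ or more with probability at most $e^{-2x^2/\ell}$.
- *Pinsker:* $\operatorname{TV}\le\sqrt{\operatorname{KL}/2}$.
- *Ville:* a nonnegative supermartingale $V$ satisfies $P(\sup_tV_t\ge x)\le EV_0/x$.

## References

[1] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proc. IEEE*, 2017. arXiv:1606.08741.

[2] Y. Mo and B. Sinopoli, "Secure control against replay attacks," *Allerton Conference*, 2009.

[3] B. Satchidanandan and P. R. Kumar, "Secure control of networked cyber-physical systems," *IEEE CDC*, 2016.

[4] B. Satchidanandan and P. R. Kumar, "On the design of security-guaranteeing dynamic watermarks," *IEEE Control Systems Letters*, 2020.

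[5] P. Hespanhol, M. Porter, R. Vasudevan and A. Aswani, "Dynamic watermarking for general LTI systems," arXiv:1703.07760.

[6] P. Hespanhol, M. Porter, R. Vasudevan and A. Aswani, "Sensor switching control under attacks detectable by finite sample dynamic watermarking tests," arXiv:1909.00014.

[7] A. Naha, A. Teixeira, A. Ahlén and S. Dey, "Quickest detection of deception attacks on cyber-physical systems with a parsimonious watermarking policy," arXiv:2201.09389.

[8] L. Lai, H. El Gamal and H. V. Poor, "Authentication over noisy channels," arXiv:0802.2701.

[9] M. R. Bloch and S. Guha, "Optimal covert communications using pulse-position modulation," *IEEE ISIT*, 2017.

[10] L. Trevisan and S. Vadhan, "Extracting randomness from samplable distributions," *IEEE FOCS*, 2000.

[11] A. Wald, "Sequential tests of statistical hypotheses," *Ann. Math. Statist.*, 1945.

[12] V. A. Pliss, "On a conjecture of Smale," *Differentsial'nye Uravneniya*, 1972.

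[13] S. Walker, "New approaches to Bayesian consistency," *Ann. Statist.*, 2004.
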